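\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{On the Deterministic Complexity of Smooth Convex Optimization\\ under a General Convex Bound on the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the deterministic first-order oracle complexity of minimizing a convex function whose Hessian stays in a set $\A$, when a minimizer lies within Euclidean distance $R$ of the initial point. The set $\A$ may be any compact, convex, downward closed set of positive semidefinite matrices. This covers smoothness in an arbitrary norm, coordinatewise smoothness, and pointwise trace bounds. In every dimension, up to absolute constants, the complexity of reaching accuracy $\eps$ is the least $k$ with $\Lambda_kR^2\le\eps k^2$, where $\Lambda_k$ is computed from Gram determinants of the vectors $u$ with $uu^\top\in\A$. Thus only the rank-one members of $\A$ matter. A single variable-metric method, given $R$ and $\eps$ but nothing about $\A$, attains the bound. It minimizes the trace-log-determinant potential of BFGS subject to cuts, at the cost of one convex program per oracle call. We also show that classical BFGS with an Armijo--Wolfe line search, started from the matrix $\Lambda_kI$, has function gap $\mathcal O(\Lambda_kR^2/k^2+D^2/k)$ after $k$ iterations. Here $D$, assumed finite, is an affine-invariant radius of the initial sublevel set.
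\par\medskip\noindent\textbf{Keywords:} Variable-metric methods; BFGS; Smooth convex optimization; Oracle complexity; Lower bounds.
\par\smallskip\noindent\textbf{Mathematics Subject Classification (2020):} 90C25, 90C53, 90C60.
\end{abstract}

\section{Introduction}

Quasi-Newton methods are valued because they learn the curvature of the objective. Their global guarantees on convex functions, however, usually see curvature through one number, the Lipschitz constant $L$ of the gradient. Ding, Jin, Yang and Zhou~\cite{djyz} proved that BFGS has function gap $\mathcal O(LR_0^2/k)$, where $R_0$ is the largest distance from the initial sublevel set to the solution set. They combine the trace-log-determinant potential of~\cite{bn} with the inequality $\|y\|^2\le Ly^\top s$ for secant pairs. With a Lipschitz Hessian, the quasi-Newton method of~\cite{jm} beats the accelerated rate $k^{-2}$ once $k$ exceeds $d\log d$, where $d$ is the dimension; see also~\cite{mp}. Rates that reflect the decay of Hessian eigenvalues are given in~\cite{liu}, for quadratics and for functions with a Lipschitz Hessian. Optimal rates in all dimensions for isotropic classes are the subject of~\cite{alldim}. For given $\ell_p$ geometries, rates that are tight up to logarithms appear in~\cite{gn,loginov,mbgm}.

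This paper asks how much can be gained from an arbitrary convex restriction on the curvature, and whether a method can realize the gain without being told the restriction. Call a nonempty set $\A$ of positive semidefinite $d\times d$ matrices a \emph{Hessian bound} if it is compact, convex, and downward closed, meaning that $0\preceq A'\preceq A\in\A$ implies $A'\in\A$. Let $\F(\A)$ be the class of convex functions $f:\R^d\to\R$ with Lipschitz gradient and $\nabla^2f(x)\in\A$ almost everywhere. Define
\begin{equation}\label{eq:defs}
Y:=\{u:uu^\top\in\A\},\qquad
v_j:=\max_{u_1,\dots,u_j\in Y}\big(\det[u_a^\top u_b]_{a,b\le j}\big)^{1/j},\qquad
\Lambda_k:=\max_{1\le j\le d}e^{-k/j}v_j .
\end{equation}
A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $\mathcal N(\A,R,\eps)$ be the least $n$ for which some deterministic method queries a point with $f(x)-f^\star\le\eps$ within $n$ calls, for every $f\in\F(\A)$ that has a minimizer within Euclidean distance $R$ of $x_0$. We prove that
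\begin{equation}\label{eq:main}
c\,k_\eps\le\mathcal N(\A,R,\eps)\le C\,k_\eps,
\qquad k_\eps:=\min\{k\in\mathbb Z_{\ge1}:\Lambda_kR^2\le\eps k^2\},
\end{equation}
with absolute constants $c,C>0$. The upper bound (Theorem~\ref{thm:upper}) is attained by one method that knows only $x_0$, $R$ and $\eps$. The lower bound (Theorem~\ref{thm:lower}) applies even to methods designed for $\A$.

Formula \eqref{eq:main} settles the complexity for smoothness in every norm and for coordinatewise smoothness. It also shows that the pointwise bound $\tr\nabla^2f\le L$ is, up to constants, of no more use to a deterministic method than $\nabla^2f\preceq LI$ (Corollary~\ref{cor:examples}). The same quantity $\Lambda_k$ controls unmodified BFGS. Theorem~\ref{thm:bfgs} bounds its gap by an accelerated Euclidean term plus a $1/k$ term, and the latter may be measured in whichever norm suits $f$ best.

Several ingredients come from earlier work. Fletcher~\cite{fletcher} characterized the BFGS update as a minimizer of the trace-log-determinant function. We minimize this function under inequalities of the kind used in the inscribed ellipsoid method~\cite{tke} and in confidence-weighted learning~\cite{cdp}. Trial points are formed as in accelerated level methods~\cite{lan}. The form of $\Lambda_k$ is that of the entropy numbers of a diagonal operator~\cite{gks}. The lower bound follows the resisting-oracle scheme of~\cite{ny} and the idea of smoothing a maximum from~\cite{gn}. Its main additional tool is an ordered smooth maximum whose Hessian is a convex combination of rank-one members of $\A$ and which loses no logarithmic factor.

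\section{Algorithm setup and key lemmas}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|a\|_H:=(a^\top Ha)^{1/2}$, and $\log_+:=\max\{0,\log\}$. The first lemma replaces the inequality $\|y\|^2\le Ly^\top s$.

\begin{lemma}[Secant vectors]\label{lem:secant}
The set $Y$ is compact, convex and symmetric, and $v_1\ge\dots\ge v_d$. If $f\in\F(\A)$, then $\nabla f$ is $v_1$-Lipschitz and, for all $x,x'$,
\begin{equation}\label{eq:coco}
\nabla f(x')-\nabla f(x)\in\sqrt{2E}\,Y,\qquad E:=f(x)-f(x')-\nabla f(x')^\top(x-x').
\end{equation}
Moreover, for all $u_1,\dots,u_N\in Y$, $\alpha>0$ and $k\ge1$,
\begin{equation}\label{eq:det}
\det\Big(I+\alpha\sum_{t}u_tu_t^\top\Big)\le e^k(1+\alpha\Lambda_k)^N .
\end{equation}
\end{lemma}

\begin{proof}
Compactness and symmetry are clear. Convexity holds because $u\mapsto uu^\top$ is convex in the semidefinite order. Let $G$ be a nonsingular Gram matrix of $j\ge2$ vectors of $Y$. Hadamard's inequality for $G^{-1}$ bounds $(\det G)^{j-1}$ by the product of the $j$ principal minors of order $j-1$. Hence $v_j\le v_{j-1}$.

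Let $\sigma(p):=\max_{u\in Y}u^\top p$. If $A\in\A$ and $Ap\ne0$, then $u=Ap/\|p\|_A$ satisfies $uu^\top\preceq A$. Thus $p^\top Ap\le\sigma(p)^2\le v_1\|p\|^2$. By mollification, $\nabla f$ is $v_1$-Lipschitz and
\[
f(x)-E+\nabla f(x')^\top p\le f(x+p)\le f(x)+\nabla f(x)^\top p+\tfrac12\sigma(p)^2 .
\]
Optimizing over the scale of $p$ gives $(\nabla f(x')-\nabla f(x))^\top p\le\sqrt{2E}\,\sigma(p)$ for all $p$, which is \eqref{eq:coco}.

The determinant in \eqref{eq:det} equals $\sum_{J\subseteq\{1,\dots,N\}}\alpha^{|J|}\det[u_a^\top u_b]_{a,b\in J}$, and each Gram determinant is at most $e^k\Lambda_k^{|J|}$.
\end{proof}

The method takes an integer $k\ge1$, which will be found by doubling. It works in rescaled units, in which the objective is replaced by
\begin{equation}\label{eq:rescale}
x\mapsto\frac1{\eps k}\Big[f\Big(x_0+\frac{R}{20\sqrt k}\,x\Big)-f(x_0)\Big].
\end{equation}
In these units $x_0=0$, $f(0)=0$, a minimizer lies within distance $r:=20\sqrt k$, and the target accuracy is $1/k$. The condition $\Lambda_kR^2\le\eps k^2$ becomes $\Lambda_k\le1/400$.

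Let $\psi(t):=t-1-\log t\ge0$. For $H\succ0$, let $\Psi(H):=\tr(H-I)-\log\det H$ be the potential of~\cite{bn}, which is the sum of $\psi$ over the eigenvalues of $H$. Put $\Gamma:=\|\nabla f(0)\|$ and $K:=10^4$. For $w=(z,\xi)\in\R^d\times\R$, a matrix $H\succ0$ of order $d+1$, and $U>\Gamma\xi$, define
\[
\Phi(w,H;U):=\tfrac12\|w\|^2+\tfrac12\Psi(H)+K\omega(U-\Gamma\xi),\qquad\omega(h):=\frac1h-\log h .
\]
One may read $z$ as a guess of the minimizer, $\Gamma\xi$ as a guess of $f^\star$, and $H$ as the uncertainty of these guesses.

\begin{algorithm}[ht]
\caption{Trace-Log-Determinant Method, in the Units \eqref{eq:rescale}}\label{algo}
\begin{algorithmic}[1]
\Require Integer $k\ge1$; $N=3\cdot10^6k$. The method terminates whenever $g_t:=\nabla f(x_t)$ vanishes.
\For{$t=0,1,\dots,N-1$}
\State Let $w_t=(z_t,\xi_t)$ and $H_t$ minimize $\Phi(w,H;f(x_t))$ subject to
\begin{equation}\label{eq:cuts}
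a_i^\top(w-w_i)+\|a_i\|_H\le0\quad\text{for all null steps }i<t
\end{equation}
\State Set $h_t=f(x_t)-\Gamma\xi_t$, $\tau_t=h_t/(1+2h_t)$, and $\hat x_t=x_t+\tau_t(z_t-x_t)$
\State Query $\hat x_t$ and form $\hat f_t(z)=f(\hat x_t)+\nabla f(\hat x_t)^\top(z-\hat x_t)$
\State Compute the decrease $\delta_t=f(x_t)-f(\hat x_t)$ and the violation $\nu_t=\hat f_t(z_t)-\Gamma\xi_t$
\State \textbf{if} $\delta_t\ge\tau_t\nu_t$, \textbf{then} set $x_{t+1}=\hat x_t$ \Comment{descent step}
\State \textbf{else} set $x_{t+1}=x_t$ and $a_t=(\nabla f(\hat x_t),-\Gamma)$ \Comment{null step}
\EndFor
\State \Return $x_N$ and $\Delta:=f(x_N)-\min_{\|z\|\le r}\max\{g_0^\top z,\hat f_0(z),\dots,\hat f_{N-1}(z)\}$
\end{algorithmic}
\end{algorithm}

By convexity, the returned number satisfies $\Delta\ge f(x_N)-f^\star$.

\begin{lemma}[One-step estimates]\label{lem:onestep}
Let $E_t:=f(x_t)-\hat f_t(x_t)\ge0$. At a descent step, $\delta_t\ge\tau_th_t/2$ and $E_t\le4\delta_t$. At a null step, $\nu_t>h_t/2$ and $E_t\le\nu_t^2$.
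\end{lemma}

\begin{proof}
Drop the index. The identity $f(\hat x)=(1-\tau)\hat f(x)+\tau\hat f(z)$ reads
\[
\delta+\tau\nu=\tau h+(1-\tau)E .
\]
At a descent step the left side is at most $2\delta$, and both claims follow since $\tau\le1/2$. At a null step it is less than $2\tau\nu$. Then $\nu>h/2$ and $E\le\frac{\tau}{1-\tau}(2\nu-h)\le h(2\nu-h)\le\nu^2$.
\end{proof}

In the variables $(w,H^{1/2})$, the subproblem has convex constraints and a strictly convex objective with compact sublevel sets. Before termination, $w=(x^\star,f^\star/\Gamma)$ with a small $H$ is strictly feasible, because $a_i^\top(w-w_i)\le-\nu_i<0$. So the solution exists, is unique, and satisfies the KKT conditions. Write $\Phi_t$ for the optimal value. We define $\Phi_N$ and $h_N$ in the same way.

\begin{lemma}[Potential inequality]\label{lem:potential}
Before termination, $\pi_t:=\Phi_{t+1}-\Phi_t$ satisfies
\[
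\pi_t\ge\tfrac1{20}\qquad\text{and}\qquad\pi_t\ge K\psi(h_{t+1}/h_t).
\]
At a descent step, also $\pi_t\ge K\delta_t/h_t^2$.
\end{lemma}

\begin{proof}
Denote the solutions at $t$ and $t+1$ by $(w,H,h)$ and $(w',H',h')$. Put $p:=w'-w$, $\delta:=f(x_t)-f(x_{t+1})\ge0$ and $B:=H^{-1}$. The cuts are positively homogeneous in $a_i$, so in this proof we scale them to have $\|a_i\|_H=1$. The KKT conditions are
\begin{equation}\label{eq:kkt}
w-K\Gamma\omega'(h)e_{d+1}=-\sum_i\lambda_ia_i,\qquad B=I+\sum_i\lambda_ia_ia_i^\top ,
\end{equation}
where $\lambda_i\ge0$ and the sums run over the cuts active at $(w,H)$. For these cuts put $\alpha_i:=a_i^\top p$ and $n_i:=\|a_i\|_{H'}$. Feasibility of $(w',H')$ gives $\eta_i:=1-n_i-\alpha_i\ge0$.

Let $M:=(H^{-1/2}H'H^{-1/2})^{1/2}$. The unit vectors $b_i:=H^{1/2}a_i$ satisfy $n_i=\|Mb_i\|$ and $\sum_i\lambda_ib_ib_i^\top=I-H\preceq I$. Therefore
\begin{equation}\label{eq:frob}
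\sum_i\lambda_i(n_i-1)^2\le\sum_i\lambda_i\|(M-I)b_i\|^2\le\|M-I\|_F^2 .
\end{equation}
The second equation in \eqref{eq:kkt} and the identity $\psi(t^2)=(t-1)^2+2\psi(t)$ give
\[
\Psi(H')-\Psi(H)=\Psi(M^2)-\sum_i\lambda_i(n_i^2-1),\qquad\Psi(M^2)=\|M-I\|_F^2+2\Psi(M).
\]
Also $\omega(h')-\omega(h)\ge\omega'(h)(h'-h)+\psi(h'/h)$, with $h'-h=-\delta-\Gamma p_{d+1}$. By the first equation in \eqref{eq:kkt}, the terms of $\pi_t$ that are linear in $p$ add up to $-\sum_i\lambda_i\alpha_i$. Since $-\alpha_i-\frac12(n_i^2-1)=\eta_i-\frac12(n_i-1)^2$, inequality \eqref{eq:frob} yields
\begin{equation}\label{eq:gain}
\pi_t\ge K\frac{1+h}{h^2}\,\delta+K\psi(h'/h)+Q,\qquad
Q:=\tfrac12\|p\|^2+\Psi(M)+\sum_i\lambda_i\eta_i\ge0 .
\end{equation}
At a descent step, the first term is at least $K/4$ by Lemma~\ref{lem:onestep}. It remains to show that $Q\ge1/20$ at a null step.

Using $\alpha_i^2=\alpha_i(1-n_i)-\alpha_i\eta_i$, the bound $|\alpha_i|\le\|p\|_B$, Cauchy--Schwarz and \eqref{eq:frob}, we get
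\begin{equation}\label{eq:move}
\|p\|_B^2=\|p\|^2+\sum_i\lambda_i\alpha_i^2\le\|p\|_B\Big(\|p\|+\|M-I\|_F+\sum_i\lambda_i\eta_i\Big).
\end{equation}
The new cut gives $\|p\|_B\ge-a_t^\top p\ge\|a_t\|_{H'}\ge1-\|M-I\|_F$. Hence
\begin{equation}\label{eq:one}
1\le\|p\|+2\|M-I\|_F+\sum_i\lambda_i\eta_i .
\end{equation}
Suppose $Q<1/20$. Since $\psi(3/2)>1/20$, the eigenvalues of $M$ lie in $(0,3/2]$, where $(t-1)^2\le3\psi(t)$. Thus $\|M-I\|_F^2\le3\Psi(M)$. By Cauchy--Schwarz, the right side of \eqref{eq:one} is at most $\sqrt{14Q}+Q<0.9$, a contradiction.
\end{proof}

\section{Function-gap complexity}

We first prove the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Let $\A$ be a Hessian bound, and let $f\in\F(\A)$ have a minimizer within distance $R$ of $x_0$. If $\Lambda_kR^2\le\eps k^2$, then Algorithm~\ref{algo} either finds a minimizer or returns $\Delta\le1/k$. Consequently, running it with $k=1,2,4,\dots$ until one of these events occurs gives a point with $f(x)-f^\star\le\eps$ after $\mathcal O(k_\eps)$ queries, with an absolute implied constant.
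\end{theorem}

\begin{proof}
We work in the units \eqref{eq:rescale}, so $\Lambda_k\le1/400$. Suppose that no iterate is optimal and $\Delta>1/k$. By Lemma~\ref{lem:potential}, $P:=\Phi_N-\Phi_0\ge N/20$. We contradict this by constructing a feasible pair $(w^\star,H^\star)$ of small potential.

\emph{Step 1: the gradient displacements.} By \eqref{eq:coco}, $y_t:=\nabla f(\hat x_t)-g_t=\sqrt{2E_t}\,u_t$ with $u_t\in Y$. Let $S:=(I+8\sum_{t<N}u_tu_t^\top)^{-1}$. Then $\|u_t\|_S^2\le1/8$, so $\|y_t\|_S^2\le E_t/4$. Lemmas~\ref{lem:onestep} and~\ref{lem:potential} give
\begin{equation}\label{eq:ysmall}
\|y_t\|_S\le\frac{\nu_t}2\ \text{ at null steps},\qquad
\|y_t\|_S\le\frac{h_t\sqrt{\pi_t}}{100}\ \text{ at descent steps}.
\end{equation}
By \eqref{eq:det}, $-\frac12\log\det S\le k/2+N/100\le k/2+P/5$.

\emph{Step 2: the gradients.} Put $\theta_t:=(h_t+\Delta)/5$. For $t=0,\dots,N-1$ in turn, if $\|g_t\|_S>\theta_t$, replace $S$ by
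\[
S-\Big(1-\frac{\theta_t^2}{\|g_t\|_S^2}\Big)\frac{Sg_tg_t^\top S}{\|g_t\|_S^2}.
\]
This makes $\|g_t\|_S=\theta_t$ and keeps $S\succ0$. It decreases $S$, so all earlier upper bounds on $S$-norms persist. Stage $t$ raises $-\frac12\log\det S$ by $\log_+(\|g_t\|_S/\theta_t)$, evaluated before the replacement. Call this the cost of the stage.

Stage $0$ costs at most $\log_+(5\Gamma/\Delta)$. We have $g_{t+1}=g_t$ at a null step and $g_{t+1}=g_t+y_t$ at a descent step. So before stage $t+1$, \eqref{eq:ysmall} gives $\|g_{t+1}\|_S\le\theta_t(1+\sqrt{\pi_t}/20)$. That stage therefore costs at most $\sqrt{\pi_t}/20+l$, where $l:=\log_+(h_t/h_{t+1})$. The inequality $e^{-l}\ge(2-l)/(2+l)$ shows that
\[
\frac{l^2}{2+l}\le\psi(e^{-l})\le\frac{\pi_t}K,\qquad\text{so}\qquad l\le\frac{\pi_t}K+\sqrt{\frac{2\pi_t}K}.
\]
As $\sqrt{\pi_t}\le\sqrt{20}\,\pi_t$, the cost is at most $0.3\pi_t$. With the final $S$, set $H^\star:=\operatorname{diag}(S,\vartheta^2)$, where $\vartheta:=\min\{1,\Delta/(5\Gamma)\}$. Since $H^\star\preceq I$,
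\begin{equation}\label{eq:Hstar}
\tfrac12\Psi(H^\star)\le-\tfrac12\log\det H^\star\le\frac k2+\frac P2+2\log_+\frac{5\Gamma}\Delta .
\end{equation}

\emph{Step 3: feasibility.} Let $z^\star$ attain the minimum that defines $\Delta$, and let $w^\star:=(z^\star,\xi^\star)$ with $\Gamma\xi^\star=f(x_N)-\Delta/2$. At each null step, $\hat f_t(z^\star)\le\Gamma\xi^\star-\Delta/2$ and $h_t<2\nu_t$. Hence
\[
a_t^\top(w^\star-w_t)\le-\nu_t-\frac\Delta2,\qquad
\|a_t\|_{H^\star}\le\|g_t\|_S+\|y_t\|_S+\Gamma\vartheta\le\frac{h_t+2\Delta}5+\frac{\nu_t}2\le\nu_t+\frac\Delta2 .
\]
So $(w^\star,H^\star)$ satisfies every cut.

\emph{Step 4: comparison.} We have $-\Gamma r\le g_0^\top z^\star\le\Gamma\xi^\star\le0$, so $\frac12\|w^\star\|^2\le r^2=400k$. Moreover,
\[
\Phi_N\le\tfrac12\|w^\star\|^2+\tfrac12\Psi(H^\star)+K\omega(\Delta/2),\qquad
\Phi_0\ge\min_{s>0}\big\{\tfrac12s^2-K\log(\Gamma s)\big\}\ge-K\log(100\Gamma).
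\]
Subtracting, and using \eqref{eq:Hstar} and $\Delta>1/k$, gives
\[
P/2\le400.5k+2Kk+(K+2)\log_+(200\Gamma k).
\]
By Lemma~\ref{lem:secant}, $\Gamma\le v_1r\le e^k\Lambda_kr\le e^k\sqrt k/20$, so $\log_+(200\Gamma k)\le4k$. Thus $N\le20P<2.5\cdot10^6k$, a contradiction.

Finally, $\Lambda_k$ is nonincreasing in $k$, so the doubling stops at some $k<2k_\eps$.
\end{proof}

\begin{remark}
By \eqref{eq:kkt}, $w_t$ lies in the span of $e_{d+1}$ and the stored vectors $a_i$, and $H_t$ is the identity on the orthogonal complement. The subproblem is thus a log-determinant program with second-order cone constraints and a matrix variable of order at most $t+1$, whatever $d$ is. We assume that it is solved exactly, and we count only oracle calls.
\end{remark}

We next apply Lemma~\ref{lem:secant} to classical BFGS, in the original units. Its iteration is $x_{i+1}=x_i+s_i$, with $s_i=-\alpha_iB_i^{-1}g_i$, $y_i=g_{i+1}-g_i$, and
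\[
B_{i+1}=B_i-\frac{B_is_is_i^\top B_i}{s_i^\top B_is_i}+\frac{y_iy_i^\top}{y_i^\top s_i}.
\]
For fixed $0<c_1<c_2<1$, the step size $\alpha_i>0$ satisfies the Armijo--Wolfe conditions $f(x_{i+1})\le f(x_i)+c_1g_i^\top s_i$ and $g_{i+1}^\top s_i\ge c_2g_i^\top s_i$. They ensure $y_i^\top s_i>0$ and $B_i\succ0$. Put $\gamma:=c_1(1-c_2)$ and $\Delta_i:=f(x_i)-f^\star$.

\begin{theorem}\label{thm:bfgs}
Let $\A$ be a Hessian bound, let $f\in\F(\A)$ have a minimizer $x^\star$, and suppose that
\[
D:=\sup\{\|x-x^\star\|_A:\ A\in\A,\ f(x)\le f(x_0)\}<\infty .
\]
Then BFGS with $B_0=\beta I$, $\beta>0$, satisfies, for every $k\ge1$ before termination,
\begin{equation}\label{eq:bfgs}
\Delta_k\le\frac e\gamma\Big(1+\frac{\Lambda_k}\beta\Big)\Big(\frac{\beta\|x_0-x^\star\|^2}{k^2}+\frac{D^2}k\Big).
\end{equation}
\end{theorem}

\begin{proof}
The two values of $E$ in \eqref{eq:coco} for the points $x_i,x_{i+1}$ add up to $y_i^\top s_i$. Using the smaller one shows that $u_i:=y_i/(y_i^\top s_i)^{1/2}\in Y$. Let $q_i:=x_i-x^\star$. The matrix $B_{i+1}-u_iu_i^\top$ annihilates $s_i=q_{i+1}-q_i$, and $B_is_i=-\alpha_ig_i$. Therefore
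\begin{equation}\label{eq:energy}
\|q_{i+1}\|_{B_{i+1}}^2=\|q_i\|_{B_i}^2-\frac{\alpha_i(g_i^\top q_i)^2}{-g_i^\top s_i}+(u_i^\top q_{i+1})^2 .
\end{equation}
The last term is at most $D^2$. Convexity gives $g_i^\top q_i\ge\Delta_i$, and the line search gives
\[
-g_i^\top s_i\le\frac{\Delta_i-\Delta_{i+1}}{c_1},\qquad
\zeta_i:=\frac{\det B_{i+1}}{\det B_i}=\frac{y_i^\top s_i}{s_i^\top B_is_i}\ge\frac{1-c_2}{\alpha_i}.
\]
So the subtracted term in \eqref{eq:energy} is at least $\gamma/(\zeta_ir_i)$, where $r_i:=1/\Delta_{i+1}-1/\Delta_i$. Note that $\sum_{i<k}r_i\le1/\Delta_k$. Summing \eqref{eq:energy} and applying AM--GM twice, as in~\cite{djyz}, we obtain
\[
\beta\|q_0\|^2+kD^2\ge\sum_{i<k}\frac\gamma{\zeta_ir_i}\ge\frac{\gamma k^2\Delta_k}{\det(B_k/\beta)^{1/k}} .
\]
Since $B_k\preceq\beta I+\sum_{i<k}u_iu_i^\top$, inequality \eqref{eq:det} bounds the denominator by $e(1+\Lambda_k/\beta)$.
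\end{proof}

For $\beta=\Lambda_k$, the first term in \eqref{eq:bfgs} is the rate in \eqref{eq:main}. Now take the standard choice $\beta=L$, with $L$ the Euclidean Lipschitz constant of $\nabla f$. Suppose that $f$ is $L'$-smooth in some other norm, in which the initial sublevel set has radius $R'$ about $x^\star$. The intersection of the two Hessian bounds has $\Lambda_k\le L$ and $D^2\le L'R'^2$. Hence
\[
\Delta_k\le\frac{2e}\gamma\Big(\frac{L\|x_0-x^\star\|^2}{k^2}+\frac{L'R'^2}k\Big)
\]
for all norms simultaneously, with no factor depending on the dimension.

\section{A matching lower bound}

The hard functions are smoothed maxima of affine functions. The smoothing must keep the Hessian in $\A$, and it must hide the pieces that the oracle has not chosen yet.

\begin{lemma}[Ordered smooth maximum]\label{lem:max}
Fix $0<G_1\le\dots\le G_m$. To any affine functions $\phi_1,\dots,\phi_m$ with $\nabla\phi_i\in G_iY$ one can assign a $C^\infty$ function $F\in\F(\A)$ with the following properties.
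\begin{enumerate}
\item[(i)] If $\phi_s(x)\ge\max\{0,\phi_1(x),\dots,\phi_{s-1}(x)\}$, then $F(x)$ and $\nabla F(x)$ can be computed from $\phi_s,\dots,\phi_m$ alone.
\item[(ii)] If $\phi_i(x^\star)\le-40iG_i^2$ for all $i$, then $x^\star$ minimizes $F$, and $F(x)-F(x^\star)\ge\max_i\phi_i(x)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_i(t)$ be the average of
\[
\min\big\{1,\max\{0,(1+2^{-i})e^{t+s}-2^{-i}\}\big\}
\]
over $s$, with respect to a fixed $C^\infty$ probability density supported in $[0,1]$. Then $q_i$ is smooth, equals $1$ for $t\ge0$, and vanishes for $t\le-3i$. It satisfies $0\le q_i(t)\le\min\{1,e^{t+1}\}$ and $0\le q_i'\le q_i+2^{-i}$. Hence $\chi_i(t):=\int_0^tq_i$ obeys $\max\{t,-2\}\le\chi_i(t)\le\max\{t,0\}$ and is minimal on $(-\infty,-3i]$. With $T_i:=8G_i^2$, define
\[
F_0:=0,\qquad t_i:=\frac{\phi_i-F_{i-1}}{T_i},\qquad F_i:=F_{i-1}+T_i\chi_i(t_i),\qquad F:=F_m .
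\]
Writing $q=q_i(t_i)$ and $n=\nabla\phi_i-\nabla F_{i-1}$, we have
\[
\nabla F_i=(1-q)\nabla F_{i-1}+q\nabla\phi_i,\qquad
\nabla^2F_i=(1-q)\nabla^2F_{i-1}+\frac{q_i'(t_i)}{T_i}\,nn^\top .
\]
By induction $\nabla F_i\in G_iY$. So $n\in2G_iY$, and the last term lies in $\frac12(q+2^{-i})\A$. Since
\[
(1-q)(1-2^{-i})+\tfrac12(q+2^{-i})\le1-2^{-i-1},
\]
a second induction gives $\nabla^2F_i\in(1-2^{-i-1})\A$. Thus $F\in\F(\A)$.

The bounds on $\chi_i$ give $\max\{\phi_i,F_{i-1}-2T_i\}\le F_i\le\max\{\phi_i,F_{i-1}\}$. In case (i) we therefore have $t_s(x)\ge0$, so $F_s(x)=\phi_s(x)$ and $\nabla F_s(x)=\nabla\phi_s$. The recursion can be started from there.

In case (ii), $F_{i-1}\ge-2iT_i$ and $\phi_i(x^\star)\le-5iT_i$, so $t_i(x^\star)\le-3i$. Each term of $F=\sum_iT_i\chi_i(t_i)$ is then minimal, and nonpositive, at $x^\star$. Hence $x^\star$ minimizes $F$, and $F(x)-F(x^\star)\ge F_s(x)\ge\phi_s(x)$ for every $s$.
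\end{proof}

The next lemma finds coordinates whose signs can be chosen freely. Its counting argument is a form of Natarajan's lemma~\cite{natarajan}; for related uses of lattice counting see~\cite{rv}.

\begin{lemma}[Free signs]\label{lem:signs}
Let $W\subseteq\R^j$ be a subspace of dimension $m\ge1$. There is a set $J$ of more than $m/4$ coordinates such that every $\sigma\in\{\pm1\}^J$ is the restriction of some $w\in W$ with $\|w\|_\infty\le22j/m$.
\end{lemma}

\begin{proof}
A \emph{box} is a coordinate set $J$, possibly empty, together with a pair of distinct numbers for each $i\in J$. A finite set $S\subset\R^m$ \emph{shatters} the box if its projection onto $J$ contains the product of the pairs. We claim that $S$ shatters at least $|S|$ boxes. This is clear for $m=0$. For the induction step, slice $S$ by its last coordinate. A box shattered by exactly $s\ge1$ slices yields $1+\binom s2\ge s$ boxes shattered by $S$, namely itself and its extensions. Summing over boxes proves the claim.

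Vaaler's theorem~\cite{vaaler} states that $W\cap[-1,1]^j$ has $m$-dimensional volume at least $2^m$. Put $a:=\sqrt{m/(ej)}$. By Cauchy--Binet, an orthonormal basis matrix of $W$ has an $m\times m$ minor of modulus at least $\binom jm^{-1/2}\ge a^m$. So the section has a coordinate projection $Z\subseteq[-1,1]^m$ of volume at least $(2a)^m$.

By averaging, some translate of the lattice $(a^2/4)\mathbb Z^m$ meets $Z$ in a set $S$ with $|S|\ge(8/a)^m$. Each coordinate takes at most $9/a^2$ values on $S$. Hence $S$ shatters at most $2^m(9/a^2)^{m/2}=(6/a)^m$ boxes with $|J|\le m/4$, and it must shatter one with $|J|>m/4$. The projection of $Z$ onto this $J$ is convex and symmetric, so it contains $[-a^2/8,a^2/8]^J$. It remains to scale by $8/a^2\le22j/m$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\A$ be a Hessian bound, $R>0$ and $n\ge1$. For every deterministic first-order method there is a $C^\infty$ function $f\in\F(\A)$, with a minimizer within distance $R$ of $x_0$, such that each of the first $n$ queries satisfies
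\begin{equation}\label{eq:lower}
f(x)-f^\star\ge e^{-550}\,\frac{\Lambda_{550n}R^2}{n^2}.
\end{equation}
Consequently, $k_\eps\le\lceil e^{275}\rceil\,\mathcal N(\A,R,\eps)$.
\end{theorem}

\begin{proof}
Take $x_0=0$. We show that, for each $j\le\min\{n,d\}$ with $v_j>0$, the gap can be kept at least
\begin{equation}\label{eq:target}
e^{-550n/j}\,v_jR^2/n^2 .
\end{equation}
This implies \eqref{eq:lower}, because $v_j\le v_n$ for $j>n$. Let the rows of $V\in\R^{j\times d}$ be vectors of $Y$ that attain $v_j$. The singular values $s_1\ge\dots\ge s_j$ of $V$ have geometric mean $\sqrt{v_j}$. Most of the construction takes place in the coordinates $w=Vx$.

\emph{Step 1: scales.} Let $\bar b:=\lfloor\log_2j\rfloor$ and $X:=65n/j$. For $0\le b\le\bar b$, let $W_b$ be the span of the first $2^b$ left singular vectors of $V$, and let $J_b$ be the set given by Lemma~\ref{lem:signs} for $W_b$. Put
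\[
\kappa_b:=\bar b-b+6,\qquad L_b:=\max\big\{0,\lfloor X+\log_{64}(s_{2^b}/\sqrt{v_j})\rfloor\big\},\qquad L_{\bar b+1}:=0 .
\]
Then $2^{\kappa_b}\ge22j/2^b$, and $L_b$ is nonincreasing. The \emph{scales of block $b$} are the integers $\ell$ with
\[
L_{b+1}+\kappa_b\le\ell\le L_b-\kappa_b .
\]
A scale of block $b$ exceeds every scale of a block $b'>b$ by at least $\kappa_b$. To a scale $\ell$ of block $b$ we attach the norm
\[
\|w\|_{(\ell)}:=\max\Big\{\max_{i\in J_b}|w_i|,\ 2^{-\kappa_b}\|w\|_\infty\Big\}.
\]
By the separation just noted, the norms of two scales $\ell,\ell'$ differ by a factor of at most $2^{|\ell-\ell'|}$.

Each scale $\ell$ of block $b$ carries signs $\sigma_{\ell,i}$, $i\in J_b$, which the oracle will choose. To count them, note that
\[
\sum_b2^b(L_b-L_{b+1})\ge\frac12\sum_b2^bL_b\ge\frac12\sum_{i=1}^j\Big(X-1+\log_{64}\frac{s_i}{\sqrt{v_j}}\Big)=\frac{j(X-1)}2,
\qquad\sum_b2^b\kappa_b\le14j .
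\]
So the number of signs is at least $\frac14\sum_b2^b(L_b-L_{b+1}-2\kappa_b)\ge j(X-57)/8\ge n$.

\emph{Step 2: the function for given signs.} Set
\[
\rho:=64^{-X}\frac{R\sqrt{v_j}}{2\sqrt j},\qquad\rho_\ell:=32^\ell\rho,\qquad G_{(\ell)}:=\frac{16^\ell\rho}{320j}.
\]
For a scale $\ell$ of block $b$, Lemma~\ref{lem:signs} provides $p_\ell\in W_b$, depending only on the signs of that scale, with $p_{\ell,i}=\rho_\ell\sigma_{\ell,i}$ for $i\in J_b$ and $\|p_\ell\|_{(\ell)}\le\rho_\ell$. It has a preimage under $V$ of Euclidean norm at most
\[
\frac{\sqrt j\,2^{\kappa_b}\rho_\ell}{s_{2^b}}\le\frac R2\,2^{\kappa_b}32^\ell64^{-L_b}\le2^{-\ell-1}R .
\]
Hence $w^\star:=\sum_\ell p_\ell$ equals $Vx^\star$ for some $\|x^\star\|\le R$. The comparison of the norms gives
\begin{equation}\label{eq:tail}
\sum_{\ell'<\ell}\|p_{\ell'}\|_{(\ell)}\le\sum_{\ell'<\ell}16^{\ell'-\ell}\rho_\ell\le\frac{\rho_\ell}{15}.
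\end{equation}
With $c_\ell:=\sum_{\ell'>\ell}p_{\ell'}$, define for $1\le i\le j$ the \emph{pieces}
\[
P_{\ell,i}(w):=\begin{cases}
G_{(\ell)}\big(|w_i-c_{\ell,i}-\rho_\ell\sigma_{\ell,i}|-\rho_\ell/2\big),&i\in J_b,\\[2pt]
G_{(\ell)}\big(2^{-\kappa_b}|w_i-c_{\ell,i}|-3\rho_\ell/2\big),&i\notin J_b.
\end{cases}
\]
Each $P_{\ell,i}(Vx)$ is the maximum of two affine functions with gradients in $G_{(\ell)}Y$. Number all these affine functions by increasing scale; the order within a scale is specified in Step 3. Let $f$ be the function of Lemma~\ref{lem:max}, with parameter $G_{(\ell)}$ for the functions of scale $\ell$. These parameters depend neither on the signs nor on the order within a scale.

By \eqref{eq:tail}, $P_{\ell,i}(w^\star)\le-G_{(\ell)}\rho_\ell/4=-80j\,2^\ell G_{(\ell)}^2$. An affine function of scale $\ell$ has index at most $2j(\ell+1)\le2j\,2^\ell$. So Lemma~\ref{lem:max}(ii) applies: $x^\star$ minimizes $f$, and
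\begin{equation}\label{eq:gap}
f(x)-f^\star\ge\max_{\ell,i}P_{\ell,i}(Vx).
\end{equation}

\emph{Step 3: the oracle.} Given a query $x$, put $w=Vx$. Let $\ell$ be the largest scale that has an unchosen sign, and let $b$ be its block. Then $c_\ell$ is already determined. Among the $i\in J_b$ with $\sigma_{\ell,i}$ unchosen, take one that maximizes $|w_i-c_{\ell,i}|$, and choose its sign so that $\sigma_{\ell,i}(w_i-c_{\ell,i})\le0$.

Within a scale, the pieces with $i\notin J_b$ receive the highest indices. The others receive decreasing indices in the order in which their signs are chosen. Thus the known affine functions always form a final segment of the list.

Let $M$ be the largest value at $w$ of a known piece of scale $\ell$. We claim that, however the remaining signs are chosen, every piece of scale at most $\ell$ has value at most $M$ at $w$. The piece just fixed has value $G_{(\ell)}(|w_i-c_{\ell,i}|+\rho_\ell/2)$, which bounds every unknown piece of scale $\ell$. This proves the claim at scale $\ell$. It also gives
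\[
M\ge\tfrac12G_{(\ell)}\rho_\ell,\qquad
G_{(\ell)}\|w-c_\ell\|_{(\ell)}\le M+\tfrac32G_{(\ell)}\rho_\ell\le4M .
\]
For $\ell'<\ell$ we have $G_{(\ell')}\|\cdot\|_{(\ell')}\le\frac18G_{(\ell)}\|\cdot\|_{(\ell)}$, and $\|c_{\ell'}-c_\ell\|_{(\ell)}\le\frac{16}{15}\rho_\ell$ by \eqref{eq:tail}. Therefore every piece of scale $\ell'$ is at most
\[
G_{(\ell')}\big(\|w-c_{\ell'}\|_{(\ell')}+\rho_{\ell'}/2\big)\le\tfrac18G_{(\ell)}\big(\|w-c_\ell\|_{(\ell)}+2\rho_\ell\big)\le M .
\]
This proves the claim. By Lemma~\ref{lem:max}(i), the oracle can compute $f(x)$ and $\nabla f(x)$ from the known pieces, and its answer is correct for every completion.

After $n$ queries, choose the remaining signs and indices arbitrarily within their scales. By \eqref{eq:gap}, each query has gap at least
\[
\frac{\rho^2}{640j}=\frac{2^{-780n/j}\,v_jR^2}{2560j^2}\ge e^{-550n/j}\frac{v_jR^2}{n^2},
\]
which is \eqref{eq:target}. Finally, for $n=\mathcal N(\A,R,\eps)$, the right side of \eqref{eq:lower} is at most $\eps$. Then $k=\lceil e^{275}\rceil n$ satisfies $\Lambda_kR^2\le\Lambda_{550n}R^2\le\eps k^2$.
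\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. We now evaluate the formula for some standard classes.

\begin{corollary}\label{cor:examples}
The deterministic complexity is $\Theta(k_\eps)$, with absolute constants, for convex functions under each of the following assumptions.
\begin{enumerate}
\item[(a)] The function is $1$-smooth in a given norm. Then $Y$ is the dual unit ball. For the norm $\|Zx\|_\infty$, which governs log-sum-exp objectives, $v_j^j$ is the largest principal minor of $ZZ^\top$ of order $j$.
\item[(b)] The Hessian has Schatten $p$-norm at most $L$ almost everywhere, where $1\le p\le\infty$. Then $\Lambda_k=Le^{-k/d}$, independently of $p$.
\item[(c)] $\nabla^2f\preceq Q$ for a fixed matrix $Q\succ0$. Then $v_j$ is the geometric mean of the $j$ largest eigenvalues of $Q$, and $k_\eps\le\lceil(R^2\tr Q/\eps)^{1/3}\rceil$.
\item[(d)] $\partial_i^2f\le L_i$ for each coordinate $i$. Then $k_\eps$ is within a factor $2$ of the least integer $k\ge1$ with
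\begin{equation}\label{eq:coord}
\sum_{i=1}^d\log\Big(1+\frac{L_iR^2}{\eps k}\Big)\le k .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $uu^\top\in\A$ means that $|u^\top x|$ is at most the norm of $x$ for all $x$. For $\|Zx\|_\infty$, the dual ball is the convex hull of the rows of $Z$ and their negatives. A Gram determinant is convex in each vector, so it is maximized at such points. In (b), $Y$ is the Euclidean ball of radius $\sqrt L$, so $v_j=L$. In (c), $Y$ is the image of the unit ball under $Q^{1/2}$, which gives the formula for $v_j$. Then $v_j\le\tr Q/j$, and so $\Lambda_k\le\tr Q/k$.

In (d), $Y=\{u:u_i^2\le L_i\text{ for all }i\}$. Put $\lambda:=\eps k^2/R^2$. Suppose that \eqref{eq:coord} holds and that $V$ has $j\le k$ rows in $Y$. Hadamard's inequality gives $\det(VV^\top)\le\lambda^j\det(I+V^\top V/\lambda)\le\lambda^je^k$. Since $v_j$ is nonincreasing, $\Lambda_k\le e\lambda$, and so $k_\eps\le2k$.

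Conversely, let $k=k_\eps$. Give the $j\times d$ matrix $V$ independent symmetric entries $\pm\sqrt{L_i}$ in column $i$. By Cauchy--Binet, $\mathbb E\det(VV^\top)=j!\,S_j$, where $S_j$ is the $j$th elementary symmetric polynomial of the $L_i$. Hence $S_j\le e^k\lambda^j/j!$, and $\prod_i(1+kL_i/\lambda)=\sum_jS_j(k/\lambda)^j\le e^{2k}$. So $2k$ satisfies \eqref{eq:coord}.
\end{proof}

Parts (b) and (c) separate two meanings of a small trace. A fixed majorant of bounded trace gives a dimension-free $k^{-3}$ rate. A pointwise trace bound, under which the eigenvectors may turn, gives only $k^{-2}$ when $d\ge k$.

\section{Global linear convergence under the PL condition}

Under the Polyak--\L ojasiewicz (PL) condition, the bound of~\cite{djyz} for BFGS with $B_0=LI$ halves the gap every $\mathcal O(L/\mu)$ iterations. Restarting Algorithm~\ref{algo} gives the following bound.

\begin{corollary}
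Let $\A$ be a Hessian bound. Suppose that $f\in\F(\A)$ has a minimizer and satisfies $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x$, with $\mu>0$ known. Let $k_\mu:=\min\{k\ge1:4\Lambda_k\le\mu k^2\}$. Then a method that does not know $\A$ finds, for every integer $s\ge1$, a point with
\[
f(x)-f^\star\le2^{-s}\,\frac{\|\nabla f(x_0)\|^2}{2\mu}
\]
after $\mathcal O(sk_\mu)$ queries. If $\A\subseteq\{A:A\preceq LI\}$, then $k_\mu\le\lceil2\sqrt{L/\mu}\,\rceil$.
\end{corollary}

\begin{proof}
The PL condition implies $f(x)-f^\star\ge\frac\mu2\dist(x,X^\star)^2$, where $X^\star$ is the solution set~\cite[Theorem~2 and Appendix~A]{kns}. Given a point with gap at most $\bar\Delta$, apply Theorem~\ref{thm:upper} from that point with $R^2=2\bar\Delta/\mu$ and $\eps=\bar\Delta/2$. For these values $k_\eps=k_\mu$. Start with $\bar\Delta=\|\nabla f(x_0)\|^2/(2\mu)$ and repeat $s$ times. The last claim follows from $\Lambda_k\le v_1\le L$.
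\end{proof}

\section{Conclusion}

When the distance to a minimizer is Euclidean, the deterministic complexity under a compact, convex, downward closed Hessian bound is determined by the rank-one members of that bound. The trace-log-determinant potential attains this complexity without knowledge of the bound. Classical BFGS, suitably initialized, attains the corresponding rate up to an affine-invariant term $D^2/k$. Our absolute constants are large and have not been optimized, and an iteration of Algorithm~\ref{algo} costs more than a rank-two update. We do not know whether the lower bound in \eqref{eq:main} holds for randomized methods for every Hessian bound.

\end{document}
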